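# Elastic Sensitivity from a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Elastic sensitivity, introduced by Johnson, Near and Song, bounds the local sensitivity of SQL counting queries with equijoins at every distance from the true database. Its proof uses two inductions, one for the frequencies of join keys and one for the stability of relations, and it analyzes the join operator three times.

This paper gives a proof with one induction and one analysis of the join. The rows with a given key are exactly the rows gained by deleting that key from the input and restoring it. A bound on the effect of insertions therefore supplies the frequency bounds needed in its own inductive step. We obtain the full theorem, including self joins and histograms, with the original constants.

## 1 Introduction

A differentially private answer to a query needs enough noise to hide a change in one row. When the query contains joins, the effect of that change depends on the data. The smooth sensitivity framework [8] handles this dependence using bounds on the local sensitivity at each distance $k$ from the true database.

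Johnson, Near and Song [5] compute such a bound, *elastic sensitivity*, from the query and the largest key frequencies in the base tables. Their definition has three rules for joins: a product rule for frequencies, a maximum rule for joins of unrelated relations, and a three-term rule for self joins. Their main theorem states that the result is an upper bound on local sensitivity. Its proof justifies each rule by a separate counting argument.

**Contributions.** We show that one of these arguments is enough.

1. We observe that all three rules are instances of one inequality.
2. We prove that any function satisfying this inequality bounds the number of rows created by insertions. The induction produces its own frequency bounds, so no frequency lemma is needed.
3. We deduce the main theorem of [5] without using any external result. The proof also covers joins on nested counts, which [5] rejects.

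Section 2 reviews existing proofs. Section 3 gives the definitions and, in Section 3.5, the entire proof. Section 4 credits related ideas.

## 2 Requirements for a Simpler Proof

A replacement for the proof in [5] must cover nested equijoins, self joins, selections, projections, nested counts and histograms. It must also give the original bound at the original distance. This takes some care, because a neighbor of a database at distance $k$ may lie at distance $k+1$, where keys can be more frequent.

### 2.1 Existing Proofs

**Elastic sensitivity.** The original proof [5, Section 3.5] bounds key frequencies by one structural induction and changed rows by a second. It is the simplest earlier proof of the full statement that we know.

**PrivateSQL and DP4SQL.** These systems [6, 2] adapt the rule-based analysis to richer privacy policies. Both keep frequency bounds as a separate ingredient and distinguish several kinds of join.

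**Residual sensitivity.** Dong and Yi [3, 4] bound local sensitivity by multiplicities in residual queries. They handle self joins through a sequence of intermediate databases and a sum over subsets of table occurrences. This gives a different bound, and recovering elastic sensitivity from it would take a further comparison.

Table 1 compares our proof with the original. Part of the drop in cases comes from routinely setting aside selections and projections. The substantive savings are in the first two rows.

| | Original proof [5] | This paper |
|---|:-:|:-:|
| Bounds proved by induction | 2 | 1 |
| Counting arguments for a join | 3 | 1 |
| Cases in the inductions | 4 + 5 | 2 |
| Changes tracked in the induction | replacements | insertions only |

*Table 1: Structure of the two proofs.*

## 3 Elastic Sensitivity

### 3.1 Motivation

Stability asks how many output rows appear when input rows are inserted. Frequency asks how many output rows have the value $v$ in an attribute $c$. The second question is a case of the first: remove the input rows with $c=v$, insert them again, and count the output rows that reappear.

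To use this, we allow several rows to be inserted at once, and we let each occurrence of a table receive its own insertions. With this freedom, self joins need no special counting.

### 3.2 Background

We use the model of [5]. A database is a vector of $n$ rows whose positions are partitioned into tables. The distance $d(x,y)$ is the number of positions at which $x$ and $y$ differ, so neighbors differ in one row of one table.

Relations are bags, and projection keeps duplicates. A histogram is a vector of counts indexed by bin labels fixed in advance. As with SQL aliases, different occurrences of a table have different attribute names.

**Definition 1 (Local sensitivity at distance $k$ [8]).**

$$A_q^{(k)}(x)=\max\{\,\|q(y)-q(z)\|_1 \;:\; d(x,y)\le k,\ d(y,z)=1\,\}.$$

### 3.3 Definition of Elastic Sensitivity

**Queries.** Relation expressions are generated by

$$r ::= t \;\mid\; r_1\bowtie_{a_1=a_2} r_2 \;\mid\; \sigma_\varphi r \;\mid\; \Pi r \;\mid\; \mathit{Count}(r),$$

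where $t$ is a table, $a_i$ is an attribute of $r_i$, and $\varphi$ is a predicate on a single row. A query is a plain count $\mathit{Count}(r)$ or a histogram $\mathit{Count}_G(r)$ with grouping attributes $G$.

**The rules.** Fix the true database $x$ and the distance $k$. We define the ancestor set $\mathcal A(r)$, the frequency bound $m(c,r)$ and the elastic stability $s(r)$. The last two are written $\mathsf{mf}_k(c,r,x)$ and $\hat S_R^{(k)}(r,x)$ in [5].

- A table $t$ has $\mathcal A(t)=\{t\}$, $s(t)=1$ and $m(c,t)=\mathsf{mf}(c,t,x)+k$. Here $\mathsf{mf}(c,t,x)$ is the largest number of rows of $t$ in $x$ that share a value of $c$.
- A nested count $\mathit{Count}(r)$ has the ancestors of $r$, and has $s=1$ and $m=1$.
- Selection and projection leave $\mathcal A$, $m$ and $s$ unchanged.
- A join $r=r_1\bowtie_{a_1=a_2}r_2$ has $\mathcal A(r)=\mathcal A(r_1)\cup\mathcal A(r_2)$. With $m_i=m(a_i,r_i)$ and $s_i=s(r_i)$,

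$$m(c,r)=\begin{cases} m_2\,m(c,r_1) & \text{if } c \text{ belongs to } r_1,\\ m_1\,m(c,r_2) & \text{if } c \text{ belongs to } r_2,\end{cases}\tag{1}$$

$$s(r)=\begin{cases}\max(m_2s_1,\ m_1s_2) & \text{if } \mathcal A(r_1)\cap\mathcal A(r_2)=\emptyset,\\ m_2s_1+m_1s_2+s_1s_2 & \text{otherwise.}\end{cases}\tag{2}$$

**Definition 2 (Elastic sensitivity [5]).** The value $\hat S^{(k)}(q,x)$ is $s(r)$ if $q=\mathit{Count}(r)$, and $2s(r)$ if $q=\mathit{Count}_G(r)$.

**Nested counts.** In [5], $m$ and $\mathcal A$ are undefined on a nested count, and queries that need these values are rejected. We have filled them in. This changes no value defined in [5], so our theorem contains theirs.

### 3.4 Example: Counting Two-Step Walks

Let $k=0$, and count the rows of $e_1\bowtie_{e_1.\mathit{dest}=e_2.\mathit{source}}e_2$, where $e_1$ and $e_2$ are occurrences of one edge table. The graph has $\mu\ge1$ edges into a vertex $v$, $\mu$ edges out of $v$, and one isolated edge. All endpoints other than $v$ are distinct. Thus $m_1=m_2=\mu$.

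Remove the edges into $v$ from $e_1$ alone, and then restore them. The join gains $\mu^2$ rows. This is the frequency of $v$ in the join, and it is the value given by (1).

Now remove the isolated edge and insert a loop at $v$, in both occurrences. The join gains $(\mu+1)^2-\mu^2=2\mu+1$ rows, the value given by (2). Both rules therefore measure the effect of an insertion.

### 3.5 One Insertion Bound Implies the Theorem

**Join trees.** Let $q$ be a count or histogram over $r$. Treat each outermost nested count in $r$ as a leaf, and erase all selections and projections outside these leaves. What remains is a tree $J$ of joins with $s(J)=s(r)$. Its leaves are table occurrences and counts.

An *input* $W$ assigns a finite set $W_\ell$ of rows to each leaf $\ell$. Rows carry their positions as identifiers, so duplicates stay distinct. Two occurrences of one table may receive different sets. For a subtree $p$, let $p(W)$ be the set of choices of one row at each leaf of $p$ that satisfy the join conditions of $p$. Enlarging $W$ can only enlarge $p(W)$.

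Evaluating the leaves on a database $y$ gives an input $Y$. Selections can be postponed until after the joins, so

$$q(y)=\sum_{\rho\in J(Y)}\omega(\rho).\tag{3}$$

Here $\omega(\rho)=0$ if $\rho$ fails a selection or lies in no bin. Otherwise $\omega(\rho)$ is $1$ for a plain count, and the unit vector of the bin of $\rho$ for a histogram.

**One inequality.** A *cap* is a nonnegative function $B$ on the subtrees of $J$ such that, at every join $p=p_1\bowtie_{a_1=a_2}p_2$,

$$B(p)\ \ge\ m_2B(p_1)+m_1B(p_2)+B(p_1)B(p_2),\qquad m_i=m(a_i,p_i).\tag{$*$}$$

The rules give a cap for each attribute $c$ and each table $t$.

- Let $F_c(p)=m(c,p)$ if $p$ contains the leaf of $c$, and $0$ otherwise. That leaf lies in at most one operand, so $(*)$ reduces to rule (1) or to $0\ge0$.
- Let $S_t(p)=s(p)$ if $t\in\mathcal A(p)$, and $0$ otherwise. If $t$ is an ancestor of both operands, $(*)$ is the second line of (2). Otherwise its right side is $m_2s_1$, $m_1s_2$ or $0$, and either line of (2) suffices.

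Call an input *light* if, at each leaf $\ell$, each value of each attribute $c$ occurs at most $m(c,\ell)$ times. Deleting rows from a light input leaves it light.

**Lemma 1.** *Let $B$ be a cap and $W$ a light input. Obtain $W'$ from $W$ by inserting at most $B(\ell)$ rows at each leaf $\ell$. Then every subtree $p$ satisfies*

$$|p(W')\setminus p(W)|\le B(p).$$

*Proof.* We use induction on $p$, for all $B$, $W$ and $W'$ at once.

**Case $p$ is a leaf.** This is the hypothesis.

**Case $p=p_1\bowtie_{a_1=a_2}p_2$.** Call a row of $p_i(W')$ *old* if it lies in $p_i(W)$, and *new* otherwise. By induction, $p_i$ has at most $B(p_i)$ new rows.

Fix $i$ and a value $v$. Form $W^-$ from $W$ by deleting the rows with $a_i=v$ at the leaf of $a_i$. The old rows of $p_i$ with $a_i=v$ are exactly the elements of $p_i(W)\setminus p_i(W^-)$. Since $W$ is light, $W^-$ is light too, and restoring $W$ inserts at most $F_{a_i}(\ell)$ rows at each leaf $\ell$. The inductive hypothesis for $(F_{a_i},W^-,W)$ therefore bounds the number of these old rows by $F_{a_i}(p_i)=m_i$.

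Hence a new row of $p_1$ matches at most $m_2$ old rows of $p_2$, and a new row of $p_2$ matches at most $m_1$ old rows of $p_1$. Each element of $p(W')\setminus p(W)$ is a matching new–old, old–new or new–new pair. Their number is at most the right side of $(*)$, and so at most $B(p)$. ∎

**Main theorem.** We apply the lemma to the common part of two neighbors.

**Theorem 1 (Johnson, Near and Song [5]).** *For every query $q$, database $x$ and distance $k\ge0$,*

$$A_q^{(k)}(x)\le \hat S^{(k)}(q,x).$$

*Proof.* Let $d(x,y)\le k$, and let $z$ differ from $y$ in one row of table $t$. Let $Y$ and $Z$ be their inputs, and put $W_\ell=Y_\ell\cap Z_\ell$.

Changing $k$ rows raises any frequency in a table by at most $k$, and a count leaf has one row. So $Y$ is light, and hence so is $W$.

Each of $Y$ and $Z$ exceeds $W$ by at most one row at a leaf $\ell$, and by none if $t\notin\mathcal A(\ell)$. By Lemma 1 with the cap $S_t$, each of $J(Y)$ and $J(Z)$ exceeds $J(W)$ by at most $S_t(J)\le s(r)$ rows.

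Cancelling the terms of $J(W)$ in (3) gives $q(y)-q(z)=u-u'$, where $u$ and $u'$ are nonnegative and have norm at most $s(r)$. For a histogram, $\|u-u'\|_1\le 2s(r)$. For a plain count, $u$ and $u'$ are numbers in $[0,s(r)]$, so $|u-u'|\le s(r)$. ∎

The proof never asks that $Z$ be light. This is why the bound holds with $k$ rather than $k+1$.

### 3.6 Limitations and Extensions

**Scope.** We simplify the justification of elastic sensitivity and leave its values unchanged. It can still be far above the true local sensitivity [4, Section 4.4], and every join must still contain an equality.

**Public tables.** If a table $t$ never changes, set $s(t)=0$ and $m(c,t)=\mathsf{mf}(c,t,x)$. The input $Y$ is still light, and the changed row lies in another table, so the proof applies as written. This recovers the optimization in [5, Section 3.6].

**Rows that change tables.** Suppose a replacement may delete a row from $t$ and insert one into a different table $t'$. If $r$ has no nested count, the same proof works with the cap $S_t$ for $Y$ and the cap $S_{t'}$ for $Z$. If $r$ has a nested count and [5] assigns it a value, then $J$ is a single count leaf, because an undefined frequency propagates through every join. In that case $J(Y)$ and $J(Z)$ have one row each and $s(r)=1$, so the last step of the proof applies directly. The original theorem thus holds for these neighbors as well.

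## 4 Related Work

Elastic sensitivity and Theorem 1 are due to Johnson, Near and Song [5]. They build on McSherry's stable transformations [7] and on the smooth sensitivity of Nissim, Raskhodnikova and Smith [8]. The division into three kinds of pairs in Lemma 1 is their self-join count. It is also the classical rule for updating a materialized join [1]. Treating a replacement as a deletion followed by an insertion is folklore.

Dong and Yi [4] regard the occurrences of a table as separate logical relations, as our inputs do. For queries without self joins, Dong and Yi [3] and Tao et al. [9] express local sensitivity exactly as a maximum multiplicity in the join of the remaining tables. This is the closest earlier link between sensitivity and frequency that we know. We use the link in the opposite direction, obtaining frequencies from the insertion bound inside its own induction. We have not seen that step, or the resulting one-lemma proof, in earlier work.

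## 5 Conclusion

The frequency rule and the two stability rules of elastic sensitivity all satisfy inequality $(*)$. One induction shows that every solution of $(*)$ bounds the effect of insertions into a light input. Applying this to the common part of two neighboring databases proves the theorem of Johnson, Near and Song in full.
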